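# Attention at the Latent Dimension Is Asymptotically Bayes-Optimal for Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head reproduces a Bayes posterior exactly only when the likelihood is an exponential family that fits in the head. We show that this restriction disappears asymptotically under log-loss. Consider a regular parametric model with a latent in an $m$-dimensional cube and prompts of $n$ i.i.d. observations, and allow arbitrary measurable keys, biases and queries. One head of dimension $m$ has excess log-loss tending to zero at a polynomial rate, uniformly over priors, and dimension $5m+5$ gives $O(1/n)$.

For priors with density bounded above and below, we prove converses. Below dimension $m$ the loss stays bounded away from zero. At dimension $m$, the rate $O(1/n)$ forces the Fisher metric to be dually flat in a weak sense, which its Riemann curvature can forbid, and the rate $o(1/n)$ characterizes $m$-dimensional exponential families. For those families in natural coordinates, the natural parameter is an affine function of the keys of any $m$-dimensional head, up to a truncated mean-square error of at most a constant times $n$ times the loss. This threshold of $1/n$ is sharp. The results concern representation and do not analyze training.

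## 1. Introduction

In-context learning is often described as Bayesian inference: a prompt carries evidence about a hidden variable, and the network reports a posterior (Xie et al., 2022). For one softmax head, this description can be made precise. Kunde et al. (2025) did so for Gaussian channels with long prompts. Rubacher (2026) treated finitely many latent symbols with exponential-family observations, where natural parameters serve as keys and the score is a Bregman divergence.

Rubacher (2026) also found the limits of exact representation. The likelihood must be an exponential family, and under a richness condition the head dimension must reach the affine dimension of the natural parameters. That dimension can be arbitrarily large even for a scalar latent. The same paper shows that small excess log-loss aligns keys with natural parameters, with a constant inversely proportional to the smallest posterior probability. This constant grows exponentially with the number of observations. Converses for continuous latents are left open.

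Heads are trained for small log-loss, so two questions remain: (i) how wide must a head be to approach the Bayes log-loss of a general model, and (ii) how much geometry does a given loss force on its keys? We study both as the prompt length $n$ grows.

The idea behind the answers is that a posterior lives at scale $n^{-1/2}$. At that scale, log-loss sees the Fisher metric first and everything else later. A head therefore needs only a Bregman divergence with approximately the right metric, and finely rippled keys supply one. A loss of order $1/n$ can detect the ripples, and rigidity appears there.

**Contributions.** All results concern a fixed regular model on an $m$-dimensional cube (Assumption 1), with unrestricted key, bias and query maps. The converses also assume a prior density bounded above and below.

- **The Minimal Head Dimension.** Excess log-loss can tend to zero if and only if the head dimension is at least $m$ (Theorems 1 and 3). The same construction approximates the whole model, uniformly in KL divergence, by an $m$-dimensional exponential family (Corollary 1).

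- **An Atlas Inside One Head.** Dimension $m+1$ gives loss $O(n^{-2/5}\log^2 n)$, and dimension $5m+5$ gives $O(1/n)$ (Theorem 2). The rate $1/n$ cannot be beaten below a second-order rank that can be as large as $m(m+3)/2$ (Theorem 3).

- **Faster Rates Detect Geometry.** At dimension $m$, loss $o(1/n)$ is possible only for $m$-dimensional exponential families (Theorem 3). Loss $O(1/n)$ requires a weakly dually flat Fisher metric (Theorem 5), which fails in an explicit Gaussian channel.

- **A Sharp Alignment Threshold.** For exponential families in natural coordinates and heads of dimension $m$, loss $o(1/n)$ forces affine alignment of keys with natural parameters, and loss $O(1/n)$ does not (Theorem 4). No lower bound on posterior probabilities is assumed.

## 2. Setup

### 2.1. Regular Observation Models

Let $\Omega=[0,1]^m$, and let $\Omega'$ be a closed cube containing $\Omega$ in its interior. Observations have densities $e^{\ell(x;y)}$ with respect to a $\sigma$-finite measure $\nu$, for $x$ in a neighborhood of $\Omega'$.

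**Assumption 1** (Regular model).

1. The function $\ell$ is $C^4$ in $x$. Its derivatives of orders one to four are bounded on $\Omega'$ by $M(y)$, where $\sup_{x\in\Omega'}\mathbb E_x e^{aM}<\infty$ for some $a>0$.
2. Distinct values of $x$ give distinct laws.
3. The Fisher information $F(x)=\mathbb E_x[\nabla\ell\,\nabla\ell^\top]$ is smooth and positive definite.

This covers every minimal exponential family whose natural parameter is a smooth embedding of $x$ into the interior of its domain, in any ambient dimension. It also covers models such as Cauchy location.

The latent $X$ has prior $\pi$ on $\Omega$. Given $X=x$, the prompt $Y=(y_1,\dots,y_n)$ is i.i.d. with law $P_x^n$. Write
$$L(x)=L(x;Y)=\sum_i\ell(x;y_i),\qquad \sigma=n^{-1/2},\qquad s=m(m+1)/2,$$
and define the centered, normalized derivatives
$$S_x=\sigma\nabla L(x),\qquad W_x=\sigma\big(\nabla^2L(x)+nF(x)\big).$$
We put $|v|_F^2=v^\top Fv$. Constants $c,C>0$ never depend on $n$ or on the head, and $n$ is always sufficiently large.

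### 2.2. Single-Head Attention and Excess Log-Loss

A head of dimension $d$ consists of measurable keys $k(x)\in\mathbb R^d$, biases $b(x)\in\mathbb R$ and queries $q(Y)\in\mathbb R^d$. Its attention weights are
$$\alpha(dx\mid Y)\propto \exp\big(q(Y)^\top k(x)+b(x)\big)\,\pi(dx),\tag{1}$$
with a finite normalizer. For finitely supported $\pi$, this is ordinary softmax attention with bias $b+\log\pi$. The excess log-loss over Bayes is
$$\mathcal E=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid Y)\,\|\,\alpha(\cdot\mid Y)\big).$$
Let $\mathcal E_d(n)$ be its infimum over heads of dimension $d$. By Pinsker's inequality, $\mathcal E$ also controls the error in posterior means of bounded values.

For a measurable function $\zeta(Y)$, define the logit error
$$\Delta(x,Y)=q(Y)^\top k(x)+b(x)+\zeta(Y)-L(x;Y).\tag{2}$$
Let $\psi(t)=e^t-1-t$, so that $\frac13\min(1,t^2)\le\psi(t)\le t^2e^{|t|}$.

**Lemma 1** (Loss as logit error). *For every $\zeta$, we have $\mathcal E\le\mathbb E\,\psi(\Delta(X,Y))$. Equality holds for a suitable $\zeta$.*

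*Proof.* Given $Y$, the measure $\alpha$ is the posterior reweighted by $e^\Delta$. The KL divergence therefore equals $\log\mathbb E[e^\Delta\mid Y]-\mathbb E[\Delta\mid Y]$. Apply $\log t\le t-1$. Equality holds when $\zeta$ makes $\mathbb E[e^\Delta\mid Y]=1$. $\square$

## 3. Attention as an Asymptotically Bayes-Optimal Estimator

### 3.1. Matching the Fisher Metric Is Enough

We first record standard likelihood estimates. Let $\hat x$ be a measurable maximizer of $L$ on $\Omega'$, and fix $C_0>\sup_x\mathbb E_xM$. Let $\mathcal G$ be the set of prompts with $\sum_iM(y_i)\le C_0n$ and $B(\hat x,\sigma)\subset\Omega'$. On $\mathcal G$ we have $\nabla L(\hat x)=0$, so
$$0\le L(\hat x)-L(x)\le Cn|x-\hat x|^2\qquad(x\in\Omega').\tag{3}$$
Thus $e^{L(\hat x)}\le C\sigma^{-m}\int_{\Omega'}e^{L(x)}dx$ on $\mathcal G$, and
$$\int_{\mathcal G}e^{L(\hat x)}\,d\nu^n\le Cn^{m/2}.\tag{4}$$

Fix $x\in\Omega$ and a small constant $c_0$, and put $U=1+|S_x|+|W_x|$. Define
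$$\mathcal T_x=\Big\{U\le\log n,\ \ \sum_iM(y_i)\le C_0n,\ \ |\hat x-x|\le c_0\Big\}.$$
Bernstein's inequality gives $P_x^n(U>t)\le Ce^{-ct^2}$ for $t\le\sqrt n$. It also shows that the second condition fails with exponentially small probability.

For the third condition, compactness and identifiability bound the Hellinger affinity of $P_x$ and $P_{x'}$ by some $e^{-c_1}<1$ whenever $|x'-x|\ge c_0/2$. For such $x'$, Markov's inequality gives $P_x^n(L(x')\ge L(x)-c_1n)\le e^{-c_1n/2}$. Under the second condition $L/n$ is $C_0$-Lipschitz, so a union bound over a fixed finite net suffices. Altogether $P_x^n(\mathcal T_x^c)\le Ce^{-c\log^2n}$, uniformly in $x$.

On $\mathcal T_x$ we have $\nabla^2L(x')=-nF(x)+O(n\sigma U+n|x'-x|)$. Strong concavity on $B(x,c_0)$ and Taylor's theorem give
$$|\hat x-x|\le C_1\sigma U,\qquad L(\hat x)-L(x)=\tfrac n2|x-\hat x|^2_{F(\hat x)}+O(\sigma U^3).\tag{5}$$
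In particular $\mathcal T_x\subset\mathcal G$. Set $r=C_1\sigma\log n$.

**Proposition 1** (From metric error to log-loss). *Let*
$$\mathcal D(x,z)=\beta(x)+\beta^*(z)-k(x)^\top u(z)\qquad(x\in\Omega,\ z\in\Omega'),$$
*with all maps measurable, $k$ bounded, and $k,u$ valued in $\mathbb R^d$. Let $Z\subset\Omega'$ be measurable. Assume either that $Z=\emptyset$ and $0\le\beta\le C$, or that $\beta=0$. Suppose that for all $x\in\Omega$ and $z\notin Z$,*
$$c|x-z|^2\le\mathcal D(x,z)\le C,\tag{6}$$
$$\Big|\mathcal D(x,z)-\tfrac12|x-z|^2_{F(z)}\Big|\le C(\delta+\lambda|x-z|)\,|x-z|^2\quad\text{if }|x-z|\le r,\tag{7}$$
*where $\lambda\ge1$ and $\delta+\lambda r\to0$. Then there are a query map and a function $\zeta$ such that the head with keys $k$ and bias $-n\beta$ satisfies, for all $x\in\Omega$,*
$$\mathbb E_x\psi(\Delta)\le C\Big(\delta^2+\frac{\lambda^2}n\Big)+C\log n\cdot\mathbf 1\{\operatorname{dist}(x,Z)\le r\}.\tag{8}$$

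*Proof.* Let $\mathcal G'=\mathcal G\cap\{\hat x\notin Z\}$, and choose
$$(q,\zeta)=\begin{cases}\big(n\,u(\hat x),\ L(\hat x)-n\beta^*(\hat x)\big)&\text{on }\mathcal G',\\ \big(0,\ L(\hat x)-(m+1)\log n\big)&\text{on }\mathcal G\setminus\mathcal G',\\ \big(0,\ L(0)-\log n\big)&\text{off }\mathcal G.\end{cases}$$
On $\mathcal G'$ we have $\Delta=L(\hat x)-L(x)-n\mathcal D(x,\hat x)$. On $\mathcal G'\cap\mathcal T_x$, (5) and (7) give
$$|\Delta|\le C(\delta U^2+\lambda\sigma U^3)\le C(\delta+\lambda r)U^2.$$
By the tail bound for $U$, this event contributes at most $C(\delta^2+\lambda^2/n)$.

Elsewhere use $\psi(\Delta)\le e^\Delta+\Delta_-$, where $\Delta_-=\max(-\Delta,0)$. The contribution of $e^\Delta$ is at most $1/n$ off $\mathcal G$, and at most $C/n$ on $\mathcal G\setminus\mathcal G'$ by (4). Split $\mathcal G'\setminus\mathcal T_x$ according to whether $|\hat x-x|>\sigma\log^{2/3}n$. By (6) and (4), the far part contributes at most $Cn^{m/2}e^{-c\log^{4/3}n}$. By (3), the near part contributes at most $e^{C\log^{4/3}n}P_x^n(\mathcal T_x^c)$. Both are $o(1/n)$.

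Everywhere, $\Delta_-\le Cn+C\sum_iM(y_i)$. By Cauchy–Schwarz, $\Delta_-$ contributes $o(1/n)$ off $\mathcal T_x$. Finally, $\Delta_-\le(m+1)\log n$ on $\mathcal T_x\setminus\mathcal G'$, and this event is empty unless $\operatorname{dist}(x,Z)\le r$. $\square$

### 3.2. Corrugating a Bregman Geometry

A *dual pair* $(k,\phi)$ consists of a smooth diffeomorphism $k$ of $\mathbb R^m$ and a smooth function $\phi$ with positive definite Hessian. Its metric is
$$G=Dk^\top(\nabla^2\phi\circ k)\,Dk.$$
For $m\ge3$, a generic metric does not have this form, even locally (Amari and Armstrong, 2014). Proposition 1 needs only an approximation, which we obtain by adapting the corrugation method of Nash (1954) and Kuiper (1955).

A function *has frequency* $\mu\ge1$ if $\|D^jf\|_\infty\le C_j\mu^j$ for all $j\ge0$. A dual pair has frequency $\mu$ if $Dk$, $G$ and their inverses do. Constants here are independent of $\mu$ and $\delta$.

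**Lemma 2** (One corrugation). *Let a dual pair $(k,\phi)$ and a compactly supported function $a$ have frequency $\mu$. Fix $\xi\neq0$ and assume $G-a^2\xi\xi^\top\succeq cI$. For all small $\delta$, there is a dual pair of frequency $\mu/\delta$ whose metric is $G-a^2\xi\xi^\top+O(\delta)$.*

*Proof.* Replacing $k,\phi,a$ by $\mu k(\cdot/\mu)$, $\mu^2\phi(\cdot/\mu)$, $a(\cdot/\mu)$ reduces the claim to $\mu=1$. No estimate below depends on the size of the support. Put
$$\gamma=(\xi^\top G^{-1}\xi)^{-1},\qquad w=\gamma G^{-1}\xi,\qquad G^\perp=G-\gamma\xi\xi^\top.$$
Then $\xi^\top w=1$, $G^\perp\succeq0$ and $G^\perp w=0$. Testing the hypothesis on $w$ shows that $\gamma-a^2$ is bounded below. Hence
$$\theta=a\gamma^{-1/2}\sqrt{2-a^2/\gamma}$$
is smooth, $|\theta|$ is bounded away from one, and $\gamma\sqrt{1-\theta^2}=\gamma-a^2$.

For $|\theta|<1$, the map $t\mapsto\tau=t+\theta\sin t$ is a circle diffeomorphism. Let $\Psi(\theta,\tau)$ be the periodic, mean-zero solution of
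$$1+\partial_\tau^2\Psi=\frac{\sqrt{1-\theta^2}}{(1+\theta\cos t)^2}.\tag{9}$$
It exists because the right side has $\tau$-average $\frac1{2\pi}\int_0^{2\pi}\frac{\sqrt{1-\theta^2}}{1+\theta\cos t}\,dt=1$.

*First change the potential.* Let $f(x)=\delta^2\gamma(x)\Psi(\theta(x),\xi^\top x/\delta)$ and $\tilde\phi=\phi+f\circ k^{-1}$. The metric of $(k,\tilde\phi)$ is
$$G'=G+\nabla^2f-\sum_l(Dk^{-\top}\nabla f)_l\nabla^2k_l=G^\perp+\gamma(1+\partial_\tau^2\Psi)\,\xi\xi^\top+O(\delta).$$
By (9), this is uniformly positive definite for small $\delta$. So $\tilde\phi$ has positive definite Hessian everywhere.

*Then change the keys.* With $t=\xi^\top x/\delta$, let $\Phi(x)=x+\delta\,\theta(x)\sin t\;w(x)$. Then $D\Phi=J+O(\delta)$, where $J=I+\theta\cos t\;w\xi^\top$ has determinant $1+\theta\cos t\ge c$. The map $\Phi$ is a local diffeomorphism equal to the identity off a compact set, so it is a diffeomorphism.

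The pair $(k\circ\Phi,\tilde\phi)$ has metric $D\Phi^\top(G'\circ\Phi)D\Phi$. We have
$$\xi^\top\Phi(x)/\delta=t+\theta\sin t,\qquad G^\perp J=G^\perp,\qquad J^\top\xi=(1+\theta\cos t)\xi.$$
The coefficients $G^\perp,\gamma,\theta$ change by $O(\delta)$ between $x$ and $\Phi(x)$. By (9), the new metric is
$$G^\perp+\gamma\sqrt{1-\theta^2}\,\xi\xi^\top+O(\delta)=G-a^2\xi\xi^\top+O(\delta).$$
The formulas show that $G'$ and $D\Phi$ have frequency $1/\delta$. This property is preserved by products, bounded inverses and composition with $\Phi$. $\square$

### 3.3. The Latent Dimension Suffices

**Theorem 1** (Asymptotic Bayes optimality in dimension $m$). *Under Assumption 1, there are maps $k,b,q$ of head dimension $m$, depending only on the model and $n$, such that for every prior on $\Omega$,*
$$\mathcal E\le Cn^{-1/(s+1)}.$$
*If $F$ agrees on $\Omega'$ with the metric of a dual pair, the bound improves to $C/n$.*

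*Proof.* Take a basis $v_1v_1^\top,\dots,v_sv_s^\top$ of the symmetric matrices, with sum $V$, and put $\xi_i=V^{-1/2}v_i$. The matrices $\xi_i\xi_i^\top$ form a basis and sum to $I$. For a large constant $\Lambda$, it follows that near $\Omega'$,
$$\Lambda I-F=\sum_{i=1}^s a_i^2\,\xi_i\xi_i^\top$$
with smooth positive $a_i$. Multiply the $a_i$ by a common cutoff $0\le\chi\le1$ equal to one on $\Omega'$. Each partial difference $\Lambda I-\sum_{i\le j}a_i^2\xi_i\xi_i^\top$ then dominates $\chi^2F+(1-\chi^2)\Lambda I\succeq cI$.

Start from $k(x)=x$ and $\phi=\Lambda|\cdot|^2/2$, and apply Lemma 2 once for each $i$. The resulting pair has frequency $\lambda=\delta^{-s}$, and $G=F+O(\delta)$ on $\Omega'$. Put $u=\nabla\phi\circ k$ and
$$\mathcal D(x,z)=\phi(k(x))-\phi(k(z))-u(z)^\top\big(k(x)-k(z)\big).$$
The map $k$ is bi-Lipschitz and $cI\preceq\nabla^2\phi\preceq CI$, so (6) holds. After subtracting an affine function from $\phi$, we have $\beta=\phi\circ k=\mathcal D(\cdot,0)\in[0,C]$.

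Both $Dk$ and $Du=Dk^{-\top}G$ have frequency $\lambda$. Hence
$$\nabla_x\mathcal D(x,z)=Dk(x)^\top\big(u(x)-u(z)\big)=G(z)(x-z)+O(\lambda|x-z|^2),$$
and integration gives (7). Apply Proposition 1 with $Z=\emptyset$ and $\delta=n^{-1/(2s+2)}$, for which $\lambda\sigma=\delta$. Then apply Lemma 1.

If $F$ is already the metric of a dual pair, use that pair with $\delta=0$ and $\lambda=1$. The required bounds hold by compactness. $\square$

**Corollary 1** (Global exponential-family approximation). *Under Assumption 1, for each large $n$ there are an $m$-dimensional exponential family $(Q_\eta)$ on prompts and a map $k:\Omega\to\mathbb R^m$ with*
$$\sup_{x\in\Omega}\mathrm{KL}(P_x^n\,\|\,Q_{k(x)})\le Cn^{-1/(s+1)}.$$

*Proof.* Take $dQ_\eta\propto e^{\eta^\top q+\zeta}d\nu^n$. The divergence equals $\log\mathbb E_xe^\Delta-\mathbb E_x\Delta\le\mathbb E_x\psi(\Delta)$, which (8) bounds. $\square$

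### 3.4. A Curvature Atlas Inside One Head

With extra dimensions, local charts can be stored in disjoint regions of one key space.

**Theorem 2** (Exponents independent of the latent dimension). *Under Assumption 1, for every prior on $\Omega$,*
$$\mathcal E_{m+1}(n)\le Cn^{-2/5}\log^2n,\qquad \mathcal E_{5m+5}(n)\le C/n.$$

*Proof.* Partition space into cubes of small side $\rho$. On a cell that meets $\Omega'$ and has center $o$, define
$$f(x)=\Lambda o+F(o)^{1/2}\Big[(x-o)+\tfrac12\Gamma^F_o(x-o,x-o)\Big],$$
where $\Gamma^F$ denotes the Christoffel symbols of $F$. Their defining identity gives $Df^\top Df=F+O(\rho^2)$ on the cell. For $x,z$ in one cell, therefore,
$$|f(x)-f(z)|^2=|x-z|_{F(z)}^2+O\big((\rho^2+|x-z|)\,|x-z|^2\big).$$
For points in cells with centers $o\ne o'$, a large constant $\Lambda$ gives
$$|f(x)-f(z)|\ge\Lambda|o-o'|-C\rho\ge|x-z|.$$

Take $p$ grids with independent uniform shifts, and let $f_1,\dots,f_p$ be their maps. Use the keys $(f_j,\frac12|f_j|^2)_{j\le p}$, of dimension $p(m+1)$. Given $z$, choose the first grid in which $B(z,r)$ lies in one cell, and set $\mathcal D(x,z)=\frac12|f_j(x)-f_j(z)|^2$. Let $Z$ be the set of points with no such grid. Conditions (6) and (7) hold with $\beta=0$, $\delta=\rho^2$ and $\lambda=1$.

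A point within $r$ of $Z$ is within $2r$ of a cell boundary in every grid. This has probability at most $(4mr/\rho)^p$ over the shifts. Averaging (8) over the prior, some choice of shifts gives
$$\mathcal E\le C\big(\rho^4+n^{-1}+(r/\rho)^p\log n\big).$$
Take $(p,\rho)=(1,n^{-1/10})$ and $(5,n^{-1/4})$. $\square$

## 4. Necessity: How Wide Must the Head Be?

Sections 4 and 5 use Assumption 1 together with the following condition.

**Assumption 2** (Diffuse prior). The prior has a density on $\Omega$ that is bounded above and away from zero.

### 4.1. Probing a Head at the Posterior Scale

Fix a head with finite loss. Put $\varepsilon=\sqrt{\mathcal E}$, and choose $\zeta$ to give equality in Lemma 1. The head is only measurable, so we evaluate it at random points.

Call a random point *admissible* if it lies in $\Omega$ and has density at most $C$. Write $O_*(t)$ for a random error $e$, possibly infinite, with
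$$\mathbb E\min(1,|e|^2)\le Ct^2.$$

A prompt is *typical at $z$* if $S_z$, $W_z$, $\sigma(\nabla^3L(z)-\mathbb E_z\nabla^3L(z))$ and $n^{-1}\sum_iM(y_i)$ are all bounded by a constant $R_0$. For such a prompt and bounded $h$, Taylor's theorem gives
$$L(z+\sigma h)-L(z)=h^\top S_z-\tfrac12|h|^2_{F(z)}+\tfrac\sigma2h^\top W_zh+\sigma t_z(h)+O(\sigma^2).\tag{10}$$
Here $t_z$ is a cubic form with bounded coefficients that does not depend on the prompt.

A *probe at $z$* is a prompt drawn from $P_z^n$ conditioned on an event of probability at least $c$ that consists of typical prompts. Probes are drawn independently, given all the random points in use.

We may require the score $S_z$ of a probe to lie in any fixed ball. By the multivariate Berry–Esseen theorem, that event has probability bounded below uniformly in $z$. By Chebyshev's inequality, a large $R_0$ removes at most half of it. The same applies to any set of coordinates of $(S_z,W_z)$ with uniformly nonsingular covariance.

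**Lemma 3** (Four-point identity). *Let $x,x'$ be admissible, and let $Y,Y'$ be probes at points within $O(\sigma)$ of both. Then*
$$\big(k(x')-k(x)\big)^\top\big(q(Y')-q(Y)\big)=L(x';Y')-L(x;Y')-L(x';Y)+L(x;Y)+O_*(\varepsilon).\tag{11}$$

*Proof.* Let $Y$ be a probe at $z$. By (10), $dP_z^n/dP_x^n$ is bounded on typical prompts. So the conditional law of $Y$ is at most $CP_x^n$, and the law of $(x,Y)$ is at most $C\pi(dx)P_x^n(dY)$. Lemma 1 gives $\Delta(x,Y)=O_*(\varepsilon)$. The same holds for the other three pairs. The alternating sum of (2) over the four pairs cancels $b$ and $\zeta$. $\square$

**Interpretation.** Let $z$ and $z+\sigma h$ be admissible, with $|h|,|h'|\le1$. Let $Y,Y'$ be probes at $z$ and $z+\sigma h'$ whose scores at those points have norm at most $\kappa$. Then (10) and (11) give
$$\big(k(z+\sigma h)-k(z)\big)^\top\big(q(Y')-q(Y)\big)=h^\top F(z)h'+O(\kappa)+O_*(\varepsilon+\sigma),\tag{12}$$
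where only the last constant depends on $\kappa$. In this sense every near-optimal head, of any dimension, pairs key increments with query increments through the Fisher metric.

### 4.2. Two Rank Obstructions

Let $m_2$ be the maximum over $x\in\Omega$ of the rank of the covariance of $(S_x,W_x)$ under $P_x^n$. It does not depend on $n$, and $m\le m_2\le m+s$.

**Theorem 3** (Lower bounds and a gap). *Under Assumptions 1 and 2:*

1. *If $d<m$, then $\mathcal E_d(n)\ge c$.*
2. *If $d<m_2$, then $\mathcal E_d(n)\ge c/n$.*
3. *If the model is an $m$-dimensional exponential family on $\Omega$, then $\mathcal E_m(n)=0$. Otherwise $\mathcal E_m(n)\ge c/n$.*

*Proof.* By continuity, there is a ball in the interior of $\Omega$ on which $m_2$ fixed coordinates of $(S_z,W_z)$, beginning with those of $S_z$, have uniformly nonsingular covariance. Let $z$ be uniform on this ball. Take probes $Y_0,\dots,Y_{m_2}$ at $z$ whose selected coordinates are close to $0,e_1,\dots,e_{m_2}$.

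Choose $h_1,\dots,h_{m+s}$ so that the pairs $(h_i,\frac12h_ih_i^\top)$ are linearly independent. The matrix with entries
$$\big(k(z+\sigma h_i)-k(z)\big)^\top\big(q(Y_j)-q(Y_0)\big)$$
has rank at most $d$. By (10) and (11), it equals
$$H\operatorname{diag}(I_m,\sigma I_s)\,V+O(\sigma^2)+O_*(\varepsilon).$$
Here $H$ is a fixed invertible matrix, and the columns of $V$ are the differences of $(S_z,W_z)$ between $Y_j$ and $Y_0$. The selected rows of $V$ form a matrix within $1/2$ of the identity.

The leading term thus has $m$ singular values at least $c$, and $m_2$ singular values at least $c\sigma$. The $O_*(\varepsilon)$ term must therefore always have norm at least $c/2$ if $d<m$, and at least $c\sigma/2$ if $d<m_2$. This proves the first two claims.

If $\ell(x;y)=\ell_0(y)+\eta(x)^\top T(y)-A(x)$ with $T\in\mathbb R^m$, then $k=\eta$, $b=-nA$ and $q=\sum_iT(y_i)$ give the exact posterior, as in Rubacher (2026). It remains to show that $m_2=m$ forces this form.

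If $m_2=m$, then
$$\partial_i\partial_j\ell=-F_{ij}+\sum_l\gamma_{ij}^l\,\partial_l\ell$$
almost everywhere in $y$, with regression coefficients $\gamma_{ij}^l(x)$ that are continuous in $x$. Using a countable dense set of $x$, one null set serves for all $x\in\Omega$. Along the segment from $0$ to $x$, this is a linear differential equation for $\nabla\ell$ with coefficients independent of $y$. Its solution is affine in $T(y)=\nabla\ell(0;y)$. Integrating along the segment gives the required form. $\square$

## 5. Geometry: From Small Loss to Flat Coordinates

Throughout this section $d=m$.

### 5.1. Keys Are Locally Linear

For $z\in[0,1-\sigma]^m$, let $K(z)$ be the square matrix with columns $k(z+\sigma e_i)-k(z)$. An error involving $K(z)^{-1}$ is declared infinite when $K(z)$ is singular.

**Lemma 4** (Local linearity). *Let $z\in[0,1-\sigma]^m$ and $x,x'$ be admissible, with $x,x'$ within $O(\sigma)$ of $z$. Then*
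$$K(z)^{-1}\big(k(x')-k(x)\big)=(x'-x)/\sigma+O_*(\varepsilon+\sigma).\tag{13}$$
*In particular, for admissible $z'\in[0,1-\sigma]^m$ within $O(\sigma)$ of $z$,*
$$K(z)^{-1}K(z')=I+O_*(\varepsilon+\sigma).\tag{14}$$
*If $\ell(x;y)=x^\top T(y)-A(x)$, both errors are $O_*(\varepsilon)$.*

*Proof.* Take probes $Y_0,\dots,Y_m$ at $z$ with scores close to $0,e_1,\dots,e_m$. Let $\mathbf S$ and $\mathbf Q$ have columns $S_z(Y_j)-S_z(Y_0)$ and $q(Y_j)-q(Y_0)$. We may assume $\|\mathbf S-I\|\le1/2$. For $B=\mathbf S^{-\top}\mathbf Q^\top$, (10) and (11) give
$$B\big(k(x')-k(x)\big)=(x'-x)/\sigma+O(\sigma)+O_*(\varepsilon).$$
The $O(\sigma)$ term is absent in a natural exponential family, because a difference of two log-likelihoods is then affine in $x$.

The same estimate applies to the columns of $K(z)$, so $BK(z)$ is the identity up to an error of the same order. When that error has norm at most $1/2$, the square matrix $K(z)$ is invertible and $K(z)^{-1}=(BK(z))^{-1}B$. Markov's inequality absorbs the complementary event into $O_*$. $\square$

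### 5.2. When Are Keys Natural Parameters? A Sharp Threshold

**Theorem 4** (Alignment without a probability floor). *Let $\ell(x;y)=x^\top T(y)-A(x)$, and let Assumptions 1 and 2 hold. For every head of dimension $m$, there are a matrix $B$ and a vector $v$ with*
$$\mathbb E\min\big(1,|Bk(X)+v-X|^2\big)\le Cn\,\mathcal E.\tag{15}$$
*Conversely, there are heads of dimension $m$ with $\mathcal E\le C/n$ for which the left side is at least $c$ for all $B,v$.*

*Proof.* Draw $X,X'$ independently from $\pi$. With $N=\lceil\sqrt n\rceil$, put
$$x_j=(1-j/N)X+(j/N)X',\qquad K_j=K\big((1-\sigma)x_j\big).$$
One of the two weights is at least $1/2$, so these points are admissible uniformly in $j$. By Lemma 4,
$$K_j^{-1}K_{j+1}=I+E_j,\qquad \sigma K_j^{-1}\big(k(x_{j+1})-k(x_j)\big)=x_{j+1}-x_j+\sigma E_j',$$
where $E_j,E_j'=O_*(\varepsilon)$. Minkowski's inequality gives
$$\Sigma:=\sum_{j<N}\big(\|E_j\|+|E_j'|\big)=O_*(N\varepsilon).$$
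When $\Sigma\le1$, multiplying the first identities gives $K_0^{-1}K_j=I+O(\Sigma)$. Multiplying the second identities by these matrices and summing gives
$$\sigma K_0^{-1}\big(k(X')-k(X)\big)=X'-X+O(\Sigma).$$
Fix a value of $X$ at which the conditional expectation of $\min(1,\Sigma^2)$ is at most its mean. Then $B=\sigma K_0^{-1}$ and $v=X-Bk(X)$ satisfy (15). If $K_0$ is singular at that value, then $n\mathcal E\ge c$ and (15) is trivial.

For the converse, suppose first that $A$ is not quadratic. Exchange natural and mean parameters:
$$k=\nabla A,\qquad u(z)=z,\qquad \mathcal D(x,z)=A(z)-A(x)-\nabla A(x)^\top(z-x).$$
Proposition 1 applies with $\beta=\mathcal D(\cdot,0)$, $\delta=0$ and $\lambda=1$, and gives $\mathcal E\le C/n$.

If $A$ is quadratic, choose linear coordinates in which $F=I$. Let $f(t)=2t+\sin t$, and define $\phi_1$ by $\phi_1''(f(t))=f'(t)^{-2}$. The maps $k(x)=(f(x_i))_i$ and $\phi(w)=\sum_i\phi_1(w_i)$ form a dual pair with metric $I$. Again $\mathcal E\le C/n$.

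In both cases $k$ does not depend on $n$, and by analyticity $Dk$ is not constant on $\Omega$. So $x$ is not an affine function of $k(x)$. Affine functions of $k$ form a finite-dimensional space, which is closed under convergence in probability. This gives the lower bound $c$. $\square$

**Interpretation.** The smallest posterior density is exponentially small in $n$, even on typical prompts. A bound through that minimum therefore needs exponentially small loss. Theorem 4 passes through $O(\sqrt n)$ overlapping posteriors instead, and pays only the factor $n$.

### 5.3. The Price of Riemann Curvature

Let $\Gamma^F$ be the Levi-Civita connection of $F$. Let $R$ be its matrix-valued curvature two-form, with components $R_{ij}$.

**Theorem 5** (The rate $1/n$ forces dual flatness). *Under Assumptions 1 and 2, suppose that $\liminf_n n\,\mathcal E_m(n)<\infty$. Then on every closed cube $Q$ in the interior of $\Omega$ there are matrix fields $\Gamma_1,\dots,\Gamma_m\in L^2(Q)$ satisfying, in distributions,*
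$$\Gamma_ie_j=\Gamma_je_i,\tag{16}$$
$$(\partial_iF-\Gamma_i^\top F)e_j=(\partial_jF-\Gamma_j^\top F)e_i,\tag{17}$$
$$\partial_i\Gamma_j-\partial_j\Gamma_i+[\Gamma_i,\Gamma_j]=0.\tag{18}$$
*Moreover, the Pontryagin form $\operatorname{tr}(R\wedge R)$ vanishes on $\Omega$. Thus $n\,\mathcal E_m(n)\to\infty$ whenever this form is nonzero somewhere in $\Omega$.*

The three equations say that the connection $\Gamma$ is torsion-free, has a torsion-free $F$-dual, and is flat.

*Proof.* Take a subsequence of heads with $\varepsilon\le C\sigma$, and let $z$ be uniform on $Q$.

**Step 1: A Discrete Connection.** Define $\Gamma_i^n$ by
$$K(z+\sigma e_i)=K(z)\big(I+\sigma\Gamma_i^n(z)\big).$$
Call $z$ good if $K(z)$ is invertible and $\sigma\|\Gamma_i^n(z)\|\le1/2$ for all $i$. Set $\Gamma^n=0$ at the other points. By (14), those points have measure $O(\sigma^2)$, and $\Gamma^n$ is bounded in $L^2(Q)$. Pass to a weak limit $\Gamma$. Second differences of $k$ commute, so $\Gamma_i^ne_j=\Gamma_j^ne_i$. This proves (16).

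**Step 2: The Queries Give the Dual Equation.** Fix $\kappa\in(0,1)$ and $i\neq j$. At each corner $w$ of the square $z+\sigma\{0,e_i,e_j,e_i+e_j\}$, draw a probe $Y_w$ with $|S_w|\le\kappa$. For each edge from $w$ to $w+\sigma e_l$, put
$$g_l(w)=K(w)^\top\big(q(Y_{w+\sigma e_l})-q(Y_w)\big).$$
By (12), $|g_l(w)-F(w)e_l|\le C\kappa$ outside an event of probability $O_\kappa(\sigma^2)$. Where this inequality fails, redefine $g_l(w)=F(w)e_l$. Set
$$\Xi_{ij}=\frac{g_j(z+\sigma e_i)-g_j(z)}\sigma-\Gamma_i^n(z)^\top g_j(z+\sigma e_i).$$

The query increments around the square sum to zero. Multiply that identity by $K(z)^\top/\sigma$, and use $K(z)^\top=(I+\sigma\Gamma_i^n)^{-\top}K(z+\sigma e_i)^\top$ and its analogue for $j$. If $z$ is good and nothing was redefined, the result is
$$\Xi_{ij}-\Xi_{ji}=O(\sigma\|\Gamma^n\|^2).$$
In all cases the difference is $O(1/\sigma)$. Hence $\mathbb E|\Xi_{ij}-\Xi_{ji}|\to0$.

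Multiply by a smooth compactly supported function of $z$ and take expectations. The average of $g_l(w)$ over the probes is a function of $w$ alone, and lies within $C\kappa$ of $F(w)e_l$. We can therefore move the difference quotients onto the test function. Letting $n\to\infty$ proves the tested form of (17) up to $O(\kappa)$. Since $\Gamma$ does not depend on $\kappa$, (17) follows.

**Step 3: The Frames Converge.** Give $GL_m$ a left-invariant Riemannian metric, which is complete. Declare the distance infinite between different components and whenever a matrix is singular. Let $\bar d$ be the minimum of this distance and $1/\sigma$.

By (14), one step of length $O(\sigma)$ changes $K$ by expected $\bar d$-distance at most $C\sigma+\sigma^{-1}C\sigma^2=O(\sigma)$. Chain such steps along segments, as in Theorem 4. For small $v$, and for an independent uniform point $z'$ of $Q$, this gives
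$$\mathbb E\,\bar d\big(K(z),K(z+v)\big)\le C(|v|+\sigma),\qquad \mathbb E\,\bar d\big(K(z),K(z')\big)\le C.\tag{19}$$
By the second bound, some $z_n$ makes $\hat K_n=K(z_n)^{-1}K$ satisfy $\mathbb E\,\bar d(I,\hat K_n(z))\le C$.

Take $f\in C_c^\infty(GL_m)$, extended by zero to singular matrices. The first bound in (19) and the Kolmogorov–Riesz theorem make $f(\hat K_n)$ precompact in $L^1(Q)$. Apply this to a sequence of cutoffs and their products with the matrix entries. The bound on $\mathbb E\,\bar d(I,\hat K_n)$ prevents mass from escaping. A subsequence therefore converges almost everywhere to some $\hat K:Q\to GL_m$.

**Step 4: The Limit Is Flat.** At good points,
$$\frac{f(\hat K_n(z+\sigma e_i))-f(\hat K_n(z))}\sigma=Df(\hat K_n)[\hat K_n\Gamma_i^n]+O(\sigma\|\Gamma^n\|^2).$$
The remaining points contribute $O(\sigma)$ in $L^1$. The coefficient of $\Gamma_i^n$ is bounded and converges almost everywhere. Thus $f(\hat K)\in W^{1,2}\cap L^\infty$, with
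$$\partial_if(\hat K)=Df(\hat K)[\hat K\Gamma_i].$$

For $f_1,f_2\in W^{1,2}\cap L^\infty$, mollification gives $d(f_1\,df_2)=df_1\wedge df_2$. So pullback by $\hat K$, with $d\hat K=\hat K\Gamma$, commutes with $d$ on compactly supported smooth one-forms on $GL_m$. Apply this to $\chi\omega$, where $\chi$ is a cutoff and $\omega$ is the Maurer–Cartan form, which satisfies $d\omega=-\omega\wedge\omega$. We obtain
$$d\big(\chi(\hat K)\Gamma\big)=d\big(\chi(\hat K)\big)\wedge\Gamma-\chi(\hat K)\,\Gamma\wedge\Gamma.$$
By completeness, we can let $\chi\to1$ with gradient tending uniformly to zero. Since $\Gamma\in L^2$, dominated convergence gives (18).

**Step 5: Curvature.** The dual connection is $\Gamma_i^*=F^{-1}(\partial_iF-\Gamma_i^\top F)$. The average $(\Gamma+\Gamma^*)/2$ is metric-compatible, and it is torsion-free by (16) and (17). It therefore equals $\Gamma^F$, and $\Theta_i=\Gamma_i-\Gamma_i^F$ is $F$-self-adjoint. Equation (18) becomes
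$$R_{ij}+[\Theta_i,\Theta_j]+\big(\nabla_i^F\Theta_j-\nabla_j^F\Theta_i\big)=0,\qquad \nabla_i^F=\partial_i+[\Gamma_i^F,\cdot\,].$$
The first two terms are skew-adjoint and the last is self-adjoint. Hence $R=-\Theta\wedge\Theta$ almost everywhere.

As in Amari and Armstrong (2014), $\operatorname{tr}(\Theta\wedge\Theta\wedge\Theta\wedge\Theta)=0$, because a cyclic shift of four one-forms changes the sign. The form $\operatorname{tr}(R\wedge R)$ is continuous, so it vanishes on all of $\Omega$. $\square$

## 6. Examples

The priors below satisfy Assumption 2.

**Quadratic Sensing.** Observe $(x,xx^\top)$ in standard Gaussian noise. Here $m_2=m(m+3)/2$, and exact inference needs exactly that head dimension. Dimension $m$ already gives vanishing loss. For $m\ge9$, Theorems 2 and 3 give $\mathcal E_d(n)\asymp1/n$ throughout $5m+5\le d<m(m+3)/2$.

**A Complex Rank-One Signal.** Let $v=(1,x_1+ix_2,x_3+ix_4)$, and observe $vv^*/|v|^2$ in standard Gaussian Hermitian noise. The Fisher metric is a multiple of the Fubini–Study metric of $\mathbb{CP}^2$. Its Pontryagin form is invariant, and it is nonzero because $p_1[\mathbb{CP}^2]=3$. The signals lie in an affine space of dimension eight. Hence
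$$\mathcal E_3(n)\ge c,\qquad \mathcal E_4(n)\to0,\qquad n\,\mathcal E_4(n)\to\infty,\qquad \mathcal E_8(n)=0.$$

**One Spare Dimension.** Theorem 4 needs $d=m$. For $y_i\sim\mathcal N(x,1)$ with sample mean $\bar y$, take
$$k(x)=\big(\min(x,\tfrac23),\ \min(x,2x-\tfrac13)\big),\qquad b(x)=-n(x+x^2/2).$$
Let $q=n(\bar y+1)e_j$, where $j=1$ if $\bar y\le1/2$ and $j=2$ otherwise. For a suitable $\zeta$, we have $\Delta=n(\bar y+1)(k_j(x)-x)$. This vanishes when $|\bar y-x|\le1/6$, is nonpositive when $\bar y\ge-1$, and has absolute value at most $n|\bar y+1|/3$. Gaussian tails and Lemma 1 give $\mathcal E\le Ce^{-cn}$. Yet $x$ is not an affine function of $k$, since the two keys have kinks at different points.

## 7. Related Work

The closest work is Rubacher (2026), from which we take the dictionary head and the question of what log-loss forces on keys. Its curvature atlas spends one head per chart, with keys linear in the mean parameter. Theorem 2 uses unrestricted keys to place all charts in one head. Exact rank limits for softmax models are known as the softmax bottleneck (Yang et al., 2018), and Zucchet et al. (2026) relate the representation of sparse distributions to neighborly polytopes.

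Roeder et al. (2021) prove linear identifiability when two softmax models agree exactly. Nielsen et al. (2025) show that small KL divergence alone does not preserve it. Nielsen et al. (2026) recover it under a logit distance, or under KL with a probability floor. Theorem 4 gives a sharp KL threshold in a setting where that floor is exponentially small.

Local approximation of regular experiments by exponential families is classical (Le Cam, 1960). A global reduction to a Gaussian shift by a variance-stabilizing map requires a flat Fisher metric (Holland, 1973), whereas Corollary 1 has no curvature condition. The condition $m_2=m$ is the vanishing of the statistical curvature of Efron (1975), whose link to exponential families is classical. Theorem 3 turns it into a log-loss bound for arbitrary measurable heads.

Amari and Armstrong (2014) derive the curvature obstructions for smooth Hessian metrics, and Bryant (2024) shows that smooth surface metrics are locally Hessian. Theorem 5 extracts such a structure, in weak form, from log-loss alone.

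Three proof ideas are borrowed. Lemma 2 follows Nash (1954) and Kuiper (1955), with frequency bookkeeping in the style of Conti et al. (2012). Shifted grids are a standard device (Hochbaum and Maass, 1985). The passage from small energy to a limiting Sobolev frame is modeled on thin-plate theory (Friesecke et al., 2002; Lewicka and Pakzad, 2011), with $GL_m$ in place of the rotation group.

## 8. Discussion and Limitations

**Scope.** The model is fixed and known, the latent set is a cube, and constants may grow rapidly with $m$. The upper bounds cover all priors, including finite dictionaries. The converses need a diffuse prior, and Theorems 4 and 5 concern heads of dimension exactly $m$.

**Rates.** We do not determine the optimal general rate at dimension $m$. Under the obstruction of Theorem 5, it is slower than $1/n$ and no slower than $n^{-1/(s+1)}$. For the rate $1/n$, there is also a gap between the sufficient condition, a smooth global dual pair, and the necessary condition, a dually flat $L^2$ connection.

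**Computation and Training.** Our queries use the maximum-likelihood estimate. We do not bound the size of a network that computes them or the keys, and we do not show that gradient descent finds them. The converses apply to any head with the stated loss, however it was obtained.

## 9. Conclusion

For regular models on a cube with a diffuse prior, a head with unrestricted feature maps can approach the Bayes log-loss exactly when its dimension is at least that of the latent. At that dimension, smaller losses force more geometry. Vanishing loss forces the Fisher metric, loss $O(1/n)$ forces a weak dually flat structure, and loss $o(1/n)$ forces an exponential family. Within exponential families, $1/n$ is also the threshold below which the keys must reveal the natural parameters.
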